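# THE LEAST NUMBER OF ITERATIONS IN NON-UNIFORM SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feichtinger, Gröchenig and Strohmer recover a trigonometric polynomial of degree $M$ from $r\ge 2M+1$ irregular samples by applying conjugate gradients to a weighted Toeplitz system, with a circulant preconditioner in difficult cases. We determine how many iterations this method needs in exact arithmetic when the positive weights and the positive definite circulant are chosen in the best possible way. If no sample lies on the Nyquist grid, the answer is the largest amount by which the grid points of an arc outnumber its sampling points. In particular, one iteration then suffices if no gap exceeds $1/(2M+1)$, and the weights are explicit. In general they come from a fixed point theorem, together with a bound on the condition number whose exponent is sharp. We also bound the worst-case error before termination from below, uniformly over all weights and circulants.

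## 1 Introduction

A standard way to recover a band-limited signal from irregular samples is the ACT algorithm of Feichtinger, Gröchenig and Strohmer [7]. It attaches a weight to each sample, writes the normal equations as a Toeplitz system, and solves this system by conjugate gradients. If the bandwidth is $M$ and the maximal gap is $\delta<1/(2M)$, the relative error after $m$ steps is at most $2(2\delta M)^m$. For larger gaps the only guarantee in [7] is termination after $2M+1$ steps. In that situation its authors combine the weights with a circulant preconditioner [2, 15]. They report about 200 iterations in an experiment with gaps of two to three Nyquist intervals.

Thus the method has two free ingredients, the weights and the circulant. In this paper we find out what can be gained by choosing them *together*.

**The Problem**

Let $M\ge1$ and $n=2M+1$, and let $X=\{t_1,\dots,t_r\}\subset\mathbb T=\mathbb R/\mathbb Z$ consist of $r\ge n$ points. For a positive measure $\mu$ on $\mathbb T$ define the $n\times n$ Toeplitz matrix
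$$T(\mu)_{lk}=\int e^{-2\pi i(l-k)t}\,d\mu(t),\qquad |l|,|k|\le M .$$
Given weights $w_j>0$, put $T_w=T(\sum_j w_j\delta_{t_j})$. The coefficient vector $a$ of $p(t)=\sum_{|k|\le M}a_ke^{2\pi ikt}$ solves $T_wa=b$, where $b_k=\sum_jw_jp(t_j)e^{-2\pi ikt_j}$. As in [7], errors are measured in the norm
$$\|a\|_w^2=\langle T_wa,a\rangle=\sum_j w_j|p(t_j)|^2 .$$

Let $C$ be a positive definite $n\times n$ circulant, and let $a^{(m)}$ be the $m$-th iterate of conjugate gradients with preconditioner $C$ and $a^{(0)}=0$. Each step costs $O(M\log M)$ operations. We assume exact arithmetic and study the worst-case error
$$E_m(w,C)=\max_{a\neq0}\frac{\|a-a^{(m)}\|_w}{\|a\|_w}. \tag{1}$$
The weights and the circulant may depend on $X$ in any way, but not on the signal. What is the least $m$ for which $E_m(w,C)=0$ can be achieved?

Let $\Gamma=\{0,\frac1n,\dots,\frac{n-1}n\}$ be the Nyquist grid. We define the *deficit* of $X$ by
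$$\Delta=\max_I\big(\#(\Gamma\cap I)-\#(X\cap I)\big), \tag{2}$$
where $I$ runs through the closed arcs of length less than 1, including single points.

Our main result, Theorem 2, says that **if $X\cap\Gamma=\emptyset$, the least number of iterations is exactly $\Delta$.** The hypothesis can always be met by a small shift of the time axis, and $\Delta$ then refers to the shifted set. Neither the dimension nor the number of large gaps enters the answer, except through $\Delta$. Under the gap condition of [7], two iterations are enough.

The lower bound is quantitative and holds for all $X$. If $X$ has a gap of $L$ Nyquist intervals, then for all $w$ and $C$
$$E_m(w,C)\ge\frac{\sqrt L-\sqrt{m+1}}{\sqrt L+\sqrt{m+1}},\qquad 1\le m<L-1 .$$

The closest earlier result is that a square real Cauchy matrix can be scaled to an orthogonal matrix precisely when its nodes interlace. See Fasino [5], and also [3, 6, 10]. Transferred to the circle, this is the case $r=n$, $\Delta=1$ of our theorem.

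Other work treats the weights alone [12, 17]. Kircheis and Potts [12] choose them so that $T_w=I$, which in general requires $4M+1$ samples and does not guarantee positivity. Estimates for the singular values of Cauchy and Vandermonde matrices [1, 14] show that gaps cause large condition numbers, but a large condition number does not force many iterations. Fast direct solvers [4, 11, 16] form a different class of algorithms, to which our lower bounds do not apply.

## 2 Reformulation as a Cauchy System

Diagonalization by the discrete Fourier transform shows that the positive definite circulants are exactly the matrices
$$C=T\Big(\sum_{k=0}^{n-1}c_k\delta_{k/n}\Big),\qquad c_k>0 .$$
We therefore have to compare a measure on $X$ with a measure on $\Gamma$. It will be useful to let the grid move, so consider more generally
$$\mu=\sum_{j=1}^rw_j\delta_{t_j},\qquad \nu=\sum_{k=1}^nc_k\delta_{s_k}$$
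with distinct $t_j$, distinct $s_k$ and positive masses. Throughout we write
$$x_j=e^{2\pi it_j},\quad g_k=e^{2\pi is_k},\quad D_x=\operatorname{diag}(x_j),\quad D_g=\operatorname{diag}(g_k),$$
and $F(z)=\prod(z-x_j)$, $G(z)=\prod(z-g_k)$. With the Lagrange polynomials $L_k(z)=G(z)/(G'(g_k)(z-g_k))$ we form the $r\times n$ matrix
$$U_{jk}=\sqrt{w_j/c_k}\;L_k(x_j). \tag{3}$$
Part (a) of the next lemma is the usual passage from Vandermonde to Cauchy matrices [14, 16].

**Lemma 1** *(a) The matrix $T(\nu)^{-1}T(\mu)$ is similar to $U^*U$, and $\operatorname{rank}(D_xU-UD_g)\le1$.*

*(b) Let $Y,Z$ be unitary $n\times n$ matrices with simple, disjoint spectra $\{x_j\}$ and $\{g_k\}$. Suppose that $\Sigma$ is positive definite and $Y\Sigma-\Sigma Z=uv^*$ for two vectors $u,v$. Then there are positive masses $w_j,c_k$, depending continuously on $Y,Z,u,v$, for which $T(\nu)^{-1}T(\mu)$ is similar to $\Sigma^2$.*

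**Proof.** (a) Put $P(z)=\sum a_kz^{k+M}$ and $Ra=(\sqrt{c_k}P(g_k))_k$. Lagrange interpolation gives $URa=(\sqrt{w_j}P(x_j))_j$. Hence $T(\nu)=R^*R$ and $T(\mu)=R^*U^*UR$. Moreover $(x_j-g_k)U_{jk}$ is a function of $j$ times a function of $k$.

(b) Let $y_j,z_k$ be orthonormal eigenvectors of $Y$ and $Z$. Then
$$y_j^*\Sigma z_k=\frac{(y_j^*u)(v^*z_k)}{x_j-g_k}.$$
This matrix is invertible, so no factor in the numerator vanishes. Set
$$w_j=\frac{|y_j^*u|^2}{|G(x_j)|^2},\qquad c_k=\frac1{|v^*z_k|^2\,|G'(g_k)|^2}.$$
Then $U$ differs from $(y_j^*\Sigma z_k)$ by diagonal unitary factors, so it has the same singular values as $\Sigma$. Continuity follows from that of simple eigenvalues and their spectral projections. ■

We also need the following well-known formula, cf. [9].

**Lemma 2** *We have $E_m(w,C)=\min_q\max_\lambda|q(\lambda)|$, where $\lambda$ runs through the eigenvalues of $C^{-1}T_w$ and $q$ through the real polynomials of degree at most $m$ with $q(0)=1$. In particular, $E_m=0$ if and only if there are at most $m$ distinct eigenvalues, and $E_m<1$ for $m\ge1$.*

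**Proof.** The error of conjugate gradients is $\min_q\|q(C^{-1}T_w)a\|_w$, and $C^{-1}T_w$ is self-adjoint for the inner product of $\|\cdot\|_w$. Thus
$$E_m^2=\max_\rho\min_q\sum_\lambda\rho_\lambda q(\lambda)^2,$$
where $\rho$ runs through the probability vectors. The sum is linear in $\rho$ and convex in $q$, so the minimax theorem applies. ■

## 3 Weights Which Make the Toeplitz Matrix Circulant

Suppose that $X\cap\Gamma=\emptyset$. Then $\Delta\ge1$, with equality if and only if each of the sets $X^{(k)}=X\cap(\frac kn,\frac{k+1}n)$ is non-empty. In this case the best weights can be written down.

**Proposition 1** *Let $X\cap\Gamma=\emptyset$ and $\Delta=1$. Give the point $t\in X^{(k)}$ the weight*
$$w(t)=\frac1{|\sin\pi nt|}\prod_{l\ne k}\ \sum_{t'\in X^{(l)}}\frac1{|\sin\pi(t-t')|}. \tag{4}$$
*Then $T_w$ is circulant.*

**Proof.** First let each $X^{(j)}$ consist of one point $t_j$, $0\le j<n$. Both $\sin\pi nt_j$ and $\prod_{l\ne j}\sin\pi(t_j-t_l)$ have the sign $(-1)^j$, so the absolute values in (4) may be dropped. Furthermore
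$$x_j^n-1=2ie^{\pi int_j}\sin\pi nt_j,\qquad F'(x_j)=\kappa\,e^{\pi i(n-2)t_j}\prod_{l\ne j}\sin\pi(t_j-t_l),$$
with $\kappa$ independent of $j$. For $1\le k\le n-1$ the entries $\gamma_k=\sum_jw_jx_j^{-k}$ of $T_w$ therefore satisfy
$$\gamma_{k-n}-\gamma_k=2i\kappa\sum_j\frac{x_j^{\,n-1-k}}{F'(x_j)}=0,$$
because the sum is a divided difference of order $n-1$ of a polynomial of lower degree. Hence $T_w$ is circulant.

In general, add these weights over all ways of selecting one point from each $X^{(k)}$. The result is (4). ■

T. Chan's preconditioner [2], which is used in [7], is the circulant nearest to $T_w$ in the Frobenius norm. With the weights (4) it equals $T_w$, and the iteration stops after one step.

## 4 Lower Estimates for the Number of Iterations

The idea is that fast convergence allows us to replace $U$ by an almost isometric matrix of small displacement rank. A deficit makes such a matrix impossible. In this section $s_k=k/n$, and $X$ may meet $\Gamma$.

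**Lemma 3** *Let $m\ge1$ and $E=E_m(w,C)$. There is an $r\times n$ matrix $V$ with $\operatorname{rank}(D_xV-VD_g)\le m$ whose $n$ singular values lie between $\frac{1-E}{1+E}$ and $\frac{1+E}{1-E}$.*

**Proof.** Let $q(\lambda)=\prod_l(1-\lambda/\zeta_l)$ be extremal in Lemma 2, and put $h(\sigma)=\prod_l(|\zeta_l|^{1/2}+\sigma)$. By Lemma 1(a), each singular value $\sigma$ of $U$ satisfies
$$\left|\frac{h(-\sigma)}{h(\sigma)}\right|=\prod_l\frac{\big||\zeta_l|-\sigma^2\big|}{(|\zeta_l|^{1/2}+\sigma)^2}\le|q(\sigma^2)|\le E. \tag{5}$$
The rational function
$$\varphi(\sigma)=\frac{h(\sigma)-h(-\sigma)}{h(\sigma)+h(-\sigma)}$$
is odd, and its denominator is positive on $\mathbb R$. Write $\varphi(\sigma)=\sigma\psi(\sigma^2)$ and set $V=U\psi(U^*U)$. The singular values of $V$ are the numbers $\varphi(\sigma)$, and (5) gives the stated bounds.

To estimate the rank, let $D=D_x\oplus D_g$, and for any $r\times n$ matrix $W$ let
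$$H_W=\begin{pmatrix}0&W\\W^*&0\end{pmatrix}.$$
The commutator $[D,H_W]$ has the two off-diagonal blocks $S=D_xW-WD_g$ and $D_gS^*D_x$. Its rank is thus $2\operatorname{rank}S$. In particular $\operatorname{rank}[D,H_U]\le2$.

Now $H_V=\varphi(H_U)$, and $\varphi$ is a product of at most $m$ factors, each an affine function of $\sigma$ or of $(\sigma-z)^{-1}$ for some non-real $z$. Since
$$[D,(H_U-z)^{-1}]=-(H_U-z)^{-1}[D,H_U](H_U-z)^{-1},$$
each factor has a commutator of rank at most 2 with $D$. The product rule gives $\operatorname{rank}[D,H_V]\le2m$. ■

We now apply to $V$ a version of the argument of Beckermann and Townsend [1].

**Theorem 1** *Let $I$ be a closed arc and $J$ an open arc with the same midpoint, of lengths $0<\alpha<\beta<1$. Let $m,d\ge1$ be integers with*
$$\#(\Gamma\cap I)-\#(X\cap J)>md .$$
*Then for all positive weights and all positive definite circulants*
$$E_m(w,C)\ge\tanh\Big(\frac d4\log\frac\beta\alpha\Big). \tag{6}$$
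*In particular, $E_m(w,C)>0$ whenever $m<\Delta$.*

**Proof.** Take $V$ from Lemma 3 and put $S=D_xV-VD_g$. On the vectors $v$ supported in $\{k:s_k\in I\}$ impose the conditions
$$(Vv)_j=0\quad(t_j\in J),\qquad SD_g^lv=0\quad(0\le l<d).$$
These amount to at most $\#(X\cap J)+md$ linear equations, so there is a solution with $\|v\|=1$. Put $y=Vv\ne0$. By induction, $D_x^ly=VD_g^lv$ for $0\le l\le d$.

Let $s$ be the midpoint of the arcs and $z=e^{2\pi is}$. Then
$$(D_x\mp z)^dy=V(D_g\mp z)^dv .$$
If $t$ has distance $\tau\le\frac12$ from $s$, then $|e^{2\pi it}-z|=2\sin\pi\tau$ and $|e^{2\pi it}+z|=2\cos\pi\tau$. Since $v$ lives in $I$ and $y$ lives outside $J$, the two signs give
$$\|y\|\sin^d\tfrac{\pi\beta}2\le\sigma_{\max}(V)\sin^d\tfrac{\pi\alpha}2,\qquad \sigma_{\min}(V)\cos^d\tfrac{\pi\alpha}2\le\|y\|\cos^d\tfrac{\pi\beta}2 .$$
Consequently
$$\Big(\frac{1+E_m}{1-E_m}\Big)^2\ge\frac{\sigma_{\max}(V)}{\sigma_{\min}(V)}\ge\Big(\frac{\tan(\pi\beta/2)}{\tan(\pi\alpha/2)}\Big)^d\ge\Big(\frac\beta\alpha\Big)^d,$$
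which is (6). For the last assertion take $d=1$, and obtain $I$ and $J$ by slightly enlarging a maximizing arc in (2). ■

**Corollary 1** *Suppose that $X$ has a gap of length $L/n$ and that $1\le m<L-1$. Then for all $w$ and $C$*
$$E_m(w,C)\ge\max\left\{\frac{\sqrt L-\sqrt{m+1}}{\sqrt L+\sqrt{m+1}},\ \ 1-2\exp\Big(-\frac12\Big\lfloor\frac L{e(m+1)}\Big\rfloor\Big)\right\}.$$

**Proof.** Let $J$ be the gap and let $I$ have length $(md+1)/n$, so that $I$ contains more than $md$ grid points. The choice $d=1$ gives the first bound. For the second take $d=\lfloor L/(e(m+1))\rfloor$, which we may assume to be positive. Then $\beta/\alpha\ge e$, and $\tanh(d/4)\ge1-2e^{-d/2}$. ■

## 5 Interlacing Layers and Their Coupling

For the converse we split the problem into $\Delta$ problems of deficit one and then join these together. Two disjoint, non-empty finite subsets of $\mathbb T$ *interlace* if their points alternate around the circle. The splitting is the familiar construction of a queue in which grid points arrive and sampling points serve.

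**Lemma 4** *Let $X\cap\Gamma=\emptyset$. There are a partition $\Gamma=\Gamma_1\cup\dots\cup\Gamma_\Delta$ and disjoint sets $X_1,\dots,X_\Delta\subset X$ such that $\Gamma_l$ and $X_l$ interlace for each $l$.*

**Proof.** Extend $X$ and $\Gamma$ periodically to $\mathbb R$. Let $f$ be a right-continuous step function with jumps $+1$ on $\Gamma$ and $-1$ on $X$, and put
$$N(t)=f(t)-\min_{s\le t}f(s).$$
We have $f(t+1)-f(t)=n-r\le0$. Hence the minimum is attained in $(t-1,t]$, and $N$ has period 1. Its smallest value is $0$, and by (2) its largest value is $\Delta$.

The function $N$ rises by one at each grid point. At a sampling point it falls by one, unless it is already zero. Let $\Gamma_l$ be the set where $N$ passes from $l-1$ to $l$, and $X_l$ the set where it passes from $l$ to $l-1$. Both kinds of passage occur, and they alternate. ■

Each layer is described by a rank-one perturbation of a unitary matrix. This is classical [3], but we need the formula.

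**Lemma 5** *Let $s_1<t_1<\dots<s_m<t_m<s_1+1$ and $\omega=2\pi\sum_k(t_k-s_k)\in(0,2\pi)$. Define $u_k>0$ by*
$$u_k^2=\frac{\sin\pi(t_k-s_k)}{\sin(\omega/2)}\prod_{j\ne k}\frac{\sin\pi(t_j-s_k)}{\sin\pi(s_j-s_k)}.$$
*Then $\|u\|=1$, and $(I+(e^{i\omega}-1)uu^*)D_g$ has the eigenvalues $x_1,\dots,x_m$.*

**Proof.** Interlacing makes every quotient positive. The residue of $F/G$ at $g_k$ equals $-(e^{i\omega}-1)u_k^2g_k$, so
$$\frac{F(z)}{G(z)}=1-(e^{i\omega}-1)\sum_k\frac{u_k^2g_k}{z-g_k}.$$
By the determinant formula for rank-one perturbations, $F$ is the characteristic polynomial of the stated matrix. At $z=0$ the identity reads $e^{i\omega}=1+(e^{i\omega}-1)\|u\|^2$, whence $\|u\|=1$. ■

The direct sum of the layers has displacement rank $\Delta$, whereas Lemma 1(b) requires rank one. We restore rank one by means of a Lyapunov equation, at the cost of moving the points slightly. Related rank-one identities are used in the inverse spectral theory of Hankel operators [8, 13].

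**Proposition 2** *Let $0<\eta\le\frac16$, and let $\lambda_1,\dots,\lambda_\Delta>0$ satisfy*
$$\lambda_{l+1}\ge(9/\eta)^4\lambda_l,\qquad 1\le l<\Delta. \tag{7}$$
*Let $(S_l,X_l)$, $1\le l\le\Delta$, be interlacing pairs with $\sum\#S_l=n$ whose $2n$ points have mutual distances at least $\eta/2$. Then there are positive measures $\mu,\nu$, with $n$ atoms each, such that*

*(i) the atoms of $\mu$ arise from $\bigcup X_l$, and those of $\nu$ from $\bigcup S_l$, by moving each point by at most $\eta/6$;*

*(ii) $T(\nu)^{-1}T(\mu)$ has the eigenvalues $\lambda_l$, with multiplicities $\#S_l$;*

*(iii) the atoms and masses depend continuously on the given points.*

**Proof.** Write $\mathbb C^n=\bigoplus_l\mathbb C^{\#S_l}$. Lemma 5 gives an angle $\omega_l$ and a unit vector $e_l$ in the $l$-th summand. Let $Z_0$ be the direct sum of the corresponding matrices $D_g$, and let $\Sigma$ act on the $l$-th summand as multiplication by $\sigma_l=\sqrt{\lambda_l}$. Define
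$$B=\sum_l\sqrt{\tan(\omega_l/4)}\;e_le_l^*,\qquad \Theta=\sum_{k\ne l}\frac{2\sqrt{\sigma_k\sigma_l}}{\sigma_k+\sigma_l}\,e_ke_l^* .$$
For $0\le\tau\le1$ put
$$K_\tau=B(I+\tau\Theta)B,\qquad A_\tau=(I+iK_\tau)(I-iK_\tau)^{-1},$$
$$Y_\tau=A_\tau A_0Z_0,\qquad Z_\tau=A_\tau^{-1}A_0Z_0 .$$
The last three matrices are unitary. The matrix $A_0$ multiplies $e_l$ by $e^{i\omega_l/2}$ and fixes the orthogonal complement of these vectors. By Lemma 5 the eigenvalues of $Y_0=A_0^2Z_0$ correspond to $\bigcup X_l$, while those of $Z_0$ correspond to $\bigcup S_l$.

*Rank one at $\tau=1$.* The choice of $\Theta$ gives
$$K_1\Sigma+\Sigma K_1=ff^*,\qquad f=\sum_l\sqrt{2\sigma_l}\,Be_l .$$
With $u=(I-iK_1)^{-1}f$ it follows that
$$A_1\Sigma-\Sigma A_1^{-1}=2i\,(I-iK_1)^{-1}(K_1\Sigma+\Sigma K_1)(I+iK_1)^{-1}=2i\,uu^* .$$
Since $A_0Z_0$ commutes with $\Sigma$, we obtain
$$Y_1\Sigma-\Sigma Z_1=2i\,uu^*A_0Z_0 . \tag{8}$$

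*Motion of the eigenvalues.* By (7) the coefficients of $\Theta$ are at most $2(\eta/9)^{|k-l|}$. Summing a row, we find
$$\theta:=\|\Theta\|\le\frac4{9/\eta-1}\le\frac\eta2 .$$
Every $K\ge0$ satisfies $\|K^{1/2}(I\pm iK)^{-1}\|^2\le\frac12$. We also have $K_0=B^2\le K_\tau/(1-\theta)$. The identity
$$A_\tau-A_0=2i\tau\,(I-iK_\tau)^{-1}B\,\Theta\,B(I-iK_0)^{-1}$$
therefore yields
$$\|Y_\tau-Y_0\|=\|Z_\tau-Z_0\|=\|A_\tau-A_0\|\le\frac\theta{\sqrt{1-\theta}}\le\frac{2\eta}3 .$$

Now $|e^{2\pi it}-e^{2\pi is}|\ge4\operatorname{dist}(t,s)$. Since $Y_0$ and $Z_0$ are normal, the eigenvalues of $Y_\tau$ and $Z_\tau$, viewed as points of $\mathbb T$, stay within $\eta/6$ of $\bigcup X_l$ and $\bigcup S_l$ respectively. The $2n$ arcs of radius $\eta/6$ about these points are disjoint. By continuity in $\tau$, each arc keeps exactly one eigenvalue.

Thus $Y_1$ and $Z_1$ have simple, disjoint spectra, and by (8) Lemma 1(b) supplies the masses. Every step is continuous in the given points. ■

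## 6 Reconstruction in the Least Number of Iterations

It remains to start from slightly wrong points, chosen so that the coupling moves them to the right places. We write $\operatorname{cond}(C^{-1}T_w)$ for the ratio of the extreme eigenvalues.

**Theorem 2** *Let $X$ consist of $r\ge2M+1$ points, none of them in $\Gamma$, and let $\Delta$ be its deficit. Then*
$$\min\{m:\ E_m(w,C)=0\ \text{for some } w,C\}=\Delta,$$
*where $w$ ranges over the positive weights and $C$ over the positive definite circulants.*

*More precisely, let $\eta$ be the least distance between two points of $X\cup\Gamma$, and let $\lambda_1,\dots,\lambda_\Delta>0$ satisfy (7). Then $w$ and $C$ can be chosen so that the spectrum of $C^{-1}T_w$ is $\{\lambda_1,\dots,\lambda_\Delta\}$. In particular, termination after $\Delta$ steps can be achieved with*
$$\operatorname{cond}(C^{-1}T_w)=(9/\eta)^{4(\Delta-1)}. \tag{9}$$

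**Proof.** By Theorem 1 and Lemma 2 it suffices to produce the stated spectrum. Note that $\eta\le1/(2n)\le\frac16$.

Take the layers of Lemma 4 and list their $2n$ points as a vector $y\in\mathbb R^{2n}$. For $\xi$ in the cube $Q=[-\frac\eta4,\frac\eta4]^{2n}$, the points $y+\xi$ have the same cyclic order and mutual distances at least $\eta/2$. Proposition 2 gives measures $\mu_\xi,\nu_\xi$, continuous in $\xi$, for which $T(\nu_\xi)^{-1}T(\mu_\xi)$ has the required spectrum.

Next we make room for the sampling points that belong to no layer. Let $\chi$ be the sum of the unit masses at these points. On the open set of distinct nodes and positive masses consider
$$\Psi(\tau_1,\dots,\tau_n,v_1,\dots,v_n)=\Big(\tau_1,\ T\big(\textstyle\sum_jv_j\delta_{\tau_j}\big)\Big).$$
The Hermitian Toeplitz matrices have real dimension $2n-1$, so $\Psi$ maps between spaces of equal dimension. A vector $(\dot\tau,\dot v)$ in the kernel of its differential satisfies $\dot\tau_1=0$ and
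$$\sum_{j=1}^n\dot v_jP(\tau_j)+\sum_{j=2}^nv_j\dot\tau_jP'(\tau_j)=0$$
for all trigonometric polynomials $P$ of degree at most $n-1$. By Hermite interpolation these $2n-1$ values of $P$ and $P'$ can be prescribed freely. Hence the differential is invertible.

Follow the smooth vector field $(D\Psi)^{-1}(0,-T(\chi))$ for a time $\varepsilon>0$, starting from $\mu_\xi$. Since $Q$ is compact, one small $\varepsilon$ gives for all $\xi\in Q$ a positive measure $\tilde\mu_\xi$ with $n$ atoms such that
$$T(\tilde\mu_\xi+\varepsilon\chi)=T(\mu_\xi). \tag{10}$$
Its atoms depend continuously on $\xi$ and lie within $\eta/12$ of those of $\mu_\xi$.

The atoms of $\tilde\mu_\xi$ and $\nu_\xi$ thus form a vector $y+\xi+\Phi(\xi)$, where $\Phi$ is continuous and
$$\|\Phi(\xi)\|_\infty\le\frac\eta6+\frac\eta{12}=\frac\eta4 .$$
By Brouwer's theorem the map $-\Phi:Q\to Q$ has a fixed point $\xi$. For this $\xi$ the atoms are exactly the points $y$. Hence $C=T(\nu_\xi)$ is a positive definite circulant, and $\tilde\mu_\xi+\varepsilon\chi$ is a measure with support $X$. Its masses are the desired weights, by (10). ■

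**Corollary 2** *Let $X\cap\Gamma=\emptyset$ and let $\delta$ be the maximal gap. With suitable positive weights and a suitable positive definite circulant, every signal is recovered in one step if $\delta\le\frac1{2M+1}$, and in at most two steps if $\delta<\frac1{2M}$.*

**Proof.** In the first case no $X^{(k)}$ is empty. In the second, an arc with $k$ grid points and $j$ sampling points satisfies
$$\frac{k-1}n\le(j+1)\delta<\frac{j+1}{n-1}.$$
As $k\le n$, this gives $j+1>k-2$, that is, $k-j\le2$. ■

**Further Discussion**:

1. The proofs of Theorems 1 and 2 do not use that the $s_k$ are equally spaced or that $n$ is odd. They show that for any $r\times n$ Cauchy matrix $(1/(x_j-g_k))$, with $r\ge n$ and $r+n$ distinct nodes on the unit circle, the least number of distinct singular values under invertible row and column scalings is the deficit of $\{x_j\}$ relative to $\{g_k\}$.

2. For $\Delta\ge2$ Theorem 2 is an existence statement. We give no fast algorithm for finding $w$ and $C$, and we do not claim that $C$ is T. Chan's preconditioner. The weights (4) can be computed in $O(r^2)$ operations, once for each sampling set.

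3. For exact samples the recovered polynomial does not depend on the weights. For noisy samples it does. We make no claim about sensitivity to noise or rounding.

## 7 Examples

*One large gap.* Let $X\cap\Gamma=\emptyset$, let one gap have length $L/n$ with $L\ge1$, and let all other gaps be at most $1/n$. Each small gap contains at most one grid point. Hence $\Delta$ is the number of grid points in the large gap, and $\lfloor L\rfloor\le\Delta\le\lceil L\rceil$.

Extrapolation across the gap therefore costs one iteration per missing Nyquist sample, whatever the size of $M$. By Corollary 1, after $m$ steps with $m+1\le L/4$ the worst-case error is still at least $\frac13$.

*Random sampling.* Take $r=\lceil\gamma n\rceil$ independent uniform points, with $\gamma>1$ fixed, and let $\vartheta>0$ solve $\gamma(1-e^{-\vartheta})=\vartheta$. The number $N$ of points in an arc of length $k/n$ satisfies
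$$\mathbb E\,e^{\vartheta(k-N)}=e^{\vartheta k}\Big(1-\frac kn(1-e^{-\vartheta})\Big)^r\le1 .$$
Markov's inequality, applied to the $n^2$ arcs with endpoints in $\Gamma$, gives $\Delta\le1+3\vartheta^{-1}\log n$ with probability at least $1-1/n$. On the other hand, it is classical that the largest gap is asymptotic to $(\log r)/r$ in probability. So with probability tending to one, the least number of iterations is of exact order $\log M$.

*The size of the condition number.* The last example shows that the exponent in (9), and hence the exponent 4 in (7), cannot be lowered. This remains true if early termination is not required at all.

**Proposition 3** *Fix $\Delta\ge2$ and $0<\varepsilon\le\frac14$. For all large $n=2M+1$ there is a set $X$ of $n$ points with deficit $\Delta$ and $\eta=\varepsilon/n$ such that*
$$\operatorname{cond}(C^{-1}T_w)\ge c\,n^{4(\Delta-1)-8\varepsilon}$$
*for all positive weights and all positive definite circulants. Here $c>0$ depends only on $\Delta$ and $\varepsilon$.*

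**Proof.** Put $h=\Delta-2\varepsilon$ and
$$nt_k=k+\varepsilon+h\quad(0\le k<M),\qquad nt_k=k+\varepsilon\quad(M\le k\le2M).$$
Then $\eta=\varepsilon/n$. The deficit is at most $\Delta$, since $k<nt_k<k+\Delta$ for every $k$. It equals $\Delta$, since $[0,\frac{\Delta-1}n]$ contains no sampling point.

Let $j=M+\Delta$ and $g_0=1$. The inverse of the matrix (3) is given by Lagrange interpolation at $X$. The weights therefore cancel in the product
$$|U_{j0}|\,|(U^{-1})_{0j}|=\frac{|x_j^n-1|}{n|x_j-1|}\cdot\frac{|F(1)|}{|1-x_j|\,|F'(x_j)|}\ge\frac{\sin\pi\varepsilon}{2n}\,\frac{|F(1)|}{|F'(x_j)|}. \tag{11}$$
Comparison with the equally spaced points $(k+\varepsilon)/n$ gives
$$|F(1)|=2\sin(\pi\varepsilon)\,\Pi(\varepsilon),\qquad |F'(x_j)|=\frac n{\Pi(1+2\varepsilon)},$$
where
$$\Pi(y)=\prod_{k=0}^{M-1}\frac{\sin(\pi(k+y+h)/n)}{\sin(\pi(k+y)/n)} .$$
We have $\frac\pi n\cot\frac{\pi v}n=\frac1v+O(\frac1n)$ uniformly for $0<v\le\frac{3n}4$. For fixed $y>0$ it follows that
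$$\log\Pi(y)=\sum_{k=0}^{M-1}\log\Big(1+\frac h{k+y}\Big)+O(1)=h\log n+O(1).$$
Thus (11) is at least a constant multiple of $n^{2h-2}$. By Lemma 1(a),
$$\operatorname{cond}(C^{-1}T_w)=\|U\|^2\|U^{-1}\|^2\ge c\,n^{4h-4},$$
and $4h-4=4(\Delta-1)-8\varepsilon$. ■
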